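# One Factorization, Every Rank: An Optimal Eckart–Young Theorem for $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVD writes a matrix $A$ as an ordered sum of rank-one terms such that, for every $k$, the first $k$ terms form a best rank-$k$ approximation in the $\ell_2$ sense. We determine how much of this property survives in other norms.

For every $p\in[1,\infty]$, every matrix has one expansion whose first $k$ terms are within a factor $O(k^{|1/p-1/2|})$ of the best entrywise $\ell_p$ approximation of rank $k$, simultaneously for all $k$. There is no extra rank, no logarithm, and no dependence on the size of the matrix. An explicit example shows that this factor is optimal for every $k$ and $p$. The same proof gives the optimal factor $O(\sqrt k)$ for operator ideal norms between arbitrary finite-dimensional normed spaces, and a constant factor for robust subspace approximation.

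For $p\in[1,2]$ we also give a deterministic polynomial-time algorithm. It attains the optimal factor against the best approximation of rank $\lceil 4k/5\rceil$, and the square of that factor against rank $k$.

## 1 Background

**Compression by truncation.** A fully connected or embedding layer is a matrix $A\in\mathbb R^{n\times d}$. Replacing it by a sum of $k$ rank-one matrices reduces its size from $nd$ to $k(n+d)$. The SVD gives all of these compressions at once, since by the Eckart–Young–Mirsky theorem [6, 14] each of its prefixes is optimal. One stored factorization serves every memory budget, and $k$ can be chosen after the computation.

**Robust error.** Squared error is dominated by outliers. A standard alternative is the entrywise norm $\|X\|_{p,p}=(\sum_{i,j}|X_{ij}|^p)^{1/p}$ with $p<2$. Exponents $p>2$ are used when every entry must be accurate. For $p\ne2$, the best approximations of different ranks need not be related to each other.

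## 2 Motivation

Tukan, Maalouf, Weksler and Feldman [19] proposed to keep the workflow of the SVD while changing the norm. They compute one factorization, the $\|\cdot\|_p$-SVD, from the Löwner ellipsoid of $\{x:\|Ax\|_p\le1\}$, and truncate it at any desired rank. Their error bound is additive. It involves the axes of the ellipsoid and a power of $d$.

For that factorization, a power of $d$ is unavoidable even when $k=1$. Its truncations have the form $A\Pi$ for an orthogonal projection $\Pi$. Take $p=1$ and $x=(\sqrt d,1,\dots,1)$, and let $A$ consist of the rows $Lx^T$ and $e_1^T$ and the block $I_d/L$. The best rank-one error is at most $1+d/L$. As $L\to\infty$, bounded error forces $\Pi\to xx^T/\|x\|_2^2$, and in the limit the row $e_1^T$ alone costs at least $\sqrt d/3$.

This leaves two questions.

**Does every matrix have a single factorization whose truncations are all near-optimal in $\ell_p$, with a loss that is independent of the size of the matrix?**

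**What is the smallest possible loss?**

## 3 Our Contribution

Put $\delta=|1/p-1/2|$.

1. Such a factorization always exists, with loss $O(k^\delta)$ at rank $k$ (Theorem 6). The theorem also covers operator norms, nuclear norms, and the expected error of a layer on its input distribution.
2. No factorization can guarantee a loss below $k^\delta/8$ (Theorem 7).
3. For $p\in[1,2]$, a factorization with the guarantees stated in the abstract can be computed from polynomially many ordinary SVDs. In the same time, any given approximations of ranks $1,2,\dots$ can be merged into one factorization at the optimal loss (Theorem 8).

**Main challenges.** The optimal error can drop by an arbitrary factor between ranks $k-1$ and $k$, so we cannot afford to waste rank. This rules out concatenating solutions of ranks $1,2,4,\dots$. Instead, the solutions must be corrected until they fit inside each other. A single correction can already cost $k^\delta$, and we need many of them.

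We measure the error at rank $k$ in a quasi-norm that depends on $k$ and in which a correction costs only a constant factor. We then order the corrections so that these constants do not multiply.

## 4 Related work

**One rank at a time.** Provable algorithms for entrywise $\ell_p$ approximation begin with [17, 4]. Approximation schemes for fixed $k$ appear in [2] for $p<2$ and in [1] for even $p$. For $p<2$, Mahankali and Woodruff [11] obtain a $\mathrm{poly}(k)$ factor at rank $k$ in polynomial time. The exponent $\delta$ is familiar from column subset selection, where $\tilde O(k\log d)$ columns give a factor $\tilde O(k^\delta)$ [11, 20], and nearly matching lower bounds are known for $p<2$ and $p=\infty$ [17, 11, 20]. All of these results fix $k$ in advance.

**Nested approximations.** Greedy reduced bases are nested. At an individual $k$ they can lose an exponential factor, even in Hilbert space [3]. In Banach spaces they preserve polynomial *rates* of decay up to about $\sqrt k$ [5]. The lack of nestedness in robust subspace recovery was raised as an open issue in [8]. Recent methods enforce it by optimizing over flags [18] or by training nested low-rank layers [21]. Okubo and Woerdeman [15] study the norms for which a best rank-$k$ approximation can be chosen to lower the rank of $A$ by $k$. We know of no earlier $\mathrm{poly}(k)$ bound on the loss of a single expansion at all ranks for $p\neq 2$.

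**Borrowed tools.** A $k$-dimensional subspace admits a projection of norm at most $\sqrt k$ in any normed space [7], and at most $k^\delta$ in $\ell_p$ [9]. Lemma 10 adapts the determinant argument of John and Lewis to several subspaces and a given ellipsoid. Grouping solutions by powers of their cost comes from incremental clustering [13, 10]. The convexity in Lemma 13 is a variant of [16].

## 5 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, and $q$ for the exponent conjugate to $p$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and its column space is $\operatorname{col}X$. The symbol $\lesssim$ hides an absolute constant.

Throughout, $Y=(\mathbb R^n,\|\cdot\|)$ is a normed space with dual norm $\|\cdot\|_*$. We put $\delta=|1/p-1/2|$ if $Y=\ell_p^n$, and $\delta=1/2$ otherwise. Operator norms are written $\|\cdot\|_{Y\to Y}$, $\|\cdot\|_{2\to Y}$, and so on.

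**Definition 1.** An *expansion* of a matrix $A$ of rank $r$ is an ordered representation $A=\sum_{i=1}^ru_iv_i^T$. Its *truncations* are $A_k=\sum_{i\le k}u_iv_i^T$. A matrix $M'$ is a *summand* of $M$ if $\operatorname{rank}M'+\operatorname{rank}(M-M')=\operatorname{rank}M$.

Requiring exactly $r$ terms is no restriction. The optimal error at rank $r$ is zero, so a series with finite loss at every rank must reach $A$ after $r$ terms.

**Definition 2.** A norm $\alpha$ on $\mathbb R^{n\times d}$ is *compatible* with $Y$ if $\alpha(SX)\le\|S\|_{Y\to Y}\,\alpha(X)$ for all $S\in\mathbb R^{n\times n}$ and all $X$. For a given $A$, we write
$$\mathrm{OPT}_k=\min_{\operatorname{rank}B\le k}\alpha(A-B).$$

The entrywise norm $\|\cdot\|_{p,p}$ is compatible with $\ell_p^n$.

We use the following special case of Maurey's factorization theorem.

**Theorem 3 ([12]).** Let $1\le p<2$ and $\|U\|_{2\to p}\le1$. Then $U=\operatorname{diag}(w)^{1/p-1/2}\,\tilde U$ for a probability vector $w$ and a matrix $\tilde U$ with $\|\tilde U\|_{2\to2}\le\sqrt{\pi/2}$.

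### 5.1 Sliding norms

**Definition 4.** Let $\Gamma_1\le\Gamma_2\le\cdots$ be nonnegative even functions on $\mathbb R^{n\times d}$ that vanish at $0$, and let $\Gamma_\infty=\sup_k\Gamma_k$. They form a *sliding norm* with constant $\kappa$ if the following hold for every $k\ge1$.

- **(G1)** $\Gamma_k(X+X')\le\kappa(\Gamma_k(X)+\Gamma_k(X'))$ and $\Gamma_{3k}\le\kappa\Gamma_k$.
- **(G2)** If $\operatorname{rank}X\le k$, then $X$ has an expansion whose truncations all satisfy $\Gamma_\infty(X_i)\le\kappa\Gamma_k(X)$.
- **(G3)** If $\operatorname{rank}B\le k\le\operatorname{rank}M$, then $M$ has a summand $M'$ of rank $k$ with $\Gamma_\infty(M'-B)\le\kappa\Gamma_k(M-B)$.

**Why sliding norms?** In (G2) and (G3), the input is measured by $\Gamma_k$, while the output is small for every $\Gamma_m$. A correction made at one rank therefore stays small at all other ranks. We will construct a sliding norm with $\alpha\le\Gamma_k\le k^\delta\alpha$, so the factor $k^\delta$ is paid only once.

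## 6 Relative Approximation for All Ranks at Once

**Overview of Algorithm 1.** The input is a matrix $A$ of rank $r$, together with unrelated approximations $B_k$ and bounds $\eta_k$ on their errors. The algorithm maintains a set $S$ of *placed* ranks and matrices $(A_k)_{k\in S}$, such that $\operatorname{rank}(A_b-A_a)=b-a$ for consecutive elements $a<b$ of $S$.

Ranks are handled in increasing order of error. INSERT places one rank between two placed neighbors, and inherits the errors of both. ANCHOR uses some slack in the rank to avoid inheriting the error of the left neighbor. FILL places all the ranks in a short interval. The three moves are given in Appendix A. The constant $R$ depends only on $\kappa$.

> **Algorithm 1:** MERGE$(A,(B_k,\eta_k)_{k\in[r-1]})$
>
> 1. $S:=\{0,r\}$, $A_0:=0$, $A_r:=A$.
> 2. Sort the indices $j\in[r-1]$ by increasing *class* $\lceil\log_R\eta_j\rceil$, breaking ties by increasing $j$.
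> 3. For each $j$ in this order, if $j\notin S$:
>    - let $a<j<b$ be the neighbors of $j$ in $S$;
>    - if $3j<b$, call ANCHOR$(a,j,b)$ and set $b:=3j$;
>    - call INSERT$(a,j,b)$ and then FILL$(j,b)$.
> 4. Return the rank-one matrices $A_k-A_{k-1}$, $k\in[r]$.

**Theorem 5.** Let $\Gamma$ be a sliding norm with constant $\kappa$. Suppose that $\operatorname{rank}B_k\le k$, $\eta_k>0$ and $\Gamma_k(A-B_k)\le\eta_k$ for $k\in[r-1]$. Then Algorithm 1 returns an expansion of $A$ with $\Gamma_k(A-A_k)\le C(\kappa)\eta_k$ for all $k\in[r-1]$.

**Main result.** Applying Theorem 5 to a suitable sliding norm answers the first question.

**Theorem 6.** There is an absolute constant $C$ with the following property. For every $Y$ and every norm $\alpha$ compatible with $Y$, every $A\in\mathbb R^{n\times d}$ has an expansion with
$$\alpha(A-A_k)\le Ck^{\delta}\,\mathrm{OPT}_k\qquad\text{for all }1\le k\le\operatorname{rank}A.$$
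In particular, for each $p\in[1,\infty]$ there is an expansion such that, for all these $k$,
$$\|A-A_k\|_{p,p}\le Ck^{|1/p-1/2|}\min_{\operatorname{rank}B\le k}\|A-B\|_{p,p}.$$

**Lower bound.** In the next two theorems, $\mathrm{OPT}$ refers to $\|\cdot\|_{p,p}$. The loss in Theorem 6 cannot be improved, even with $25\%$ more terms.

**Theorem 7.** For every $j\ge1$ there is a matrix $A$, with at most $4j$ rows and $2j$ columns, such that for every $p\in[1,\infty]$, every expansion of $A$, and every integer $k\in[j,5j/4]$,
$$\|A-A_k\|_{p,p}\ge\tfrac18\,j^{|1/p-1/2|}\,\mathrm{OPT}_j>0 .$$

**Algorithmic result.** We work in exact real arithmetic, with the ordinary SVD as a primitive.

**Theorem 8.** Let $p\in[1,2]$ and let $A\in\mathbb R^{n\times d}$ have rank $r$. A deterministic algorithm, whose cost is dominated by $O(r^3(n+d)\log^2(n+d))$ SVDs of $n\times d$ matrices, computes an expansion with
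$$\|A-A_k\|_{p,p}\le Ck^\delta\Big(\frac{k}{k-j+1}\Big)^{\delta}\mathrm{OPT}_j\qquad\text{for all }1\le j\le k\le r .$$
If it is also given matrices $\tilde B_k$ of rank at most $k$, for any set of values of $k$, then its output also satisfies $\|A-A_k\|_{p,p}\le Ck^\delta\|A-\tilde B_k\|_{p,p}$ for those $k$. The constant $C$ is absolute.

## 7 Discussion

Theorem 6 uses only compatibility, so it applies to several other measures of error.

**Error on the data.** Suppose that the input $x$ of a layer is drawn from a finite data set that spans $\mathbb R^d$. For $s\ge1$, the norm $\alpha(X)=(\mathbb E\|Xx\|_p^s)^{1/s}$ is compatible with $\ell_p^n$. Hence one factorization has output error within $O(k^\delta)$ of the optimum at every rank.

**Operators between normed spaces.** For any norm on $\mathbb R^d$, the operator norm into $Y$ is compatible with $Y$, and so is every operator ideal norm. Thus every operator between finite-dimensional normed spaces has a Schmidt-type expansion whose errors are within $O(\sqrt k)$ of its approximation numbers. This is optimal by Theorem 7, because $\|\cdot\|_{\infty,\infty}$ is the operator norm from $\ell_1$ to $\ell_\infty$.

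**Robust principal components.** Take $Y=\ell_2^n$, and let $\alpha$ be the $\ell_s$ norm of the Euclidean lengths of the columns. Here $\delta=0$. So for each $s\in[1,\infty]$, every point set has one chain of subspaces $\operatorname{span}(u_1,\dots,u_k)$ that gives a constant-factor $\ell_s$ subspace approximation in every dimension $k$.

## 8 Conclusion and Future Work

The price of having one factorization for all ranks in $\ell_p$ is $\Theta(k^{|1/p-1/2|})$. The computational picture is less complete. For $p\le2$, our algorithm reaches this factor only with slack in the rank, or when it is given near-optimal solutions for the individual ranks. For $p>2$ we prove only existence.

Open directions include (1) the best polynomial-time loss without slack, (2) an algorithm for $p>2$, and (3) an experimental evaluation, which would call for smaller constants than our proof gives.

## References

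1. P. Anderson, A. Bakshi, S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.
2. F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA, 2019.
3. P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. SIAM J. Math. Anal., 2011.
4. F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. ICML, 2017.
5. R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. Constr. Approx., 2013.
6. C. Eckart, G. Young. The approximation of one matrix by another of lower rank. Psychometrika, 1936.
7. M. I. Kadec, M. G. Snobar. Certain functionals on the Minkowski compactum. Mat. Zametki, 1971.
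8. G. Lerman, T. Maunu. An overview of robust subspace recovery. Proc. IEEE, 2018.
9. D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.
10. G. Lin, C. Nagarajan, R. Rajaraman, D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput., 2010.
11. A. V. Mahankali, D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. SODA, 2021.
12. B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque 11, 1974.
13. R. R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.
14. L. Mirsky. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math., 1960.
15. K. Okubo, H. J. Woerdeman. Rank reducing matrix norms. RIMS Kôkyûroku 1259, 2002.
16. R. S. Sezginer, M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. IEEE Trans. Automat. Control, 1990.
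17. Z. Song, D. P. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. STOC, 2017.
18. T. Szwagier, X. Pennec. Nested subspace learning with flags. arXiv:2502.06022, 2025.
19. M. Tukan, A. Maalouf, M. Weksler, D. Feldman. Compressed deep networks: Goodbye SVD, hello robust low-rank approximation. arXiv:2009.05647, 2020.
20. D. P. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: Offline and online. STOC, 2023.
21. R. Zaccone, S. Laskaridis, M. Ciccone, S. Horváth. FlexRank: Nested low-rank knowledge decomposition for adaptive model deployment. arXiv:2602.02680, 2026.

## Appendix A: Our algorithms

### A.1 The three moves

Let $a<b$ be consecutive elements of $S$, and put $M=A_b-A_a$. Then $\operatorname{rank}M=b-a$ and $\operatorname{rank}A_a\le a$.

Suppose that $a<c<b$ and $\operatorname{rank}B\le c-a$. To *place $c$ using $B$*, apply (G3) to $M$ and $B$ with $k=c-a$, set $A_c:=A_a+M'$, and add $c$ to $S$. Since $M'$ is a summand of $M$, the invariant on ranks is preserved.

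**ANCHOR$(a,j,b)$**, for $a<j$ and $3j<b$. Place $3j$ using $B_j-A_a$. This matrix has rank at most $j+a\le3j-a$.

**INSERT$(a,j,b)$**, for $a<j<b$. Let $X=B_j-A_a$ and $h=\operatorname{rank}X-(j-a)$, so that $h\le2a$. If $h\le0$, put $X'=0$. Otherwise, let $X'$ be the rank-$h$ summand of $X$ obtained by applying (G3) to $X$ and the zero matrix. Place $j$ using $X-X'$, which has rank at most $j-a$.

**FILL$(a,b)$**, for $b\le3a$. Apply (G2) to $M$ with $k=b$. For every $a<c<b$, set $A_c:=A_a+M_{c-a}$ and add $c$ to $S$.

### A.2 Computing the expansion for $1\le p\le2$

A *weighting* is a pair $\omega=(w,z)$ of positive probability vectors in $\mathbb R^n$ and $\mathbb R^d$. Define
$$X^\omega=\operatorname{diag}(w)^{-\delta}X\operatorname{diag}(z)^{-\delta},\qquad \|X\|_{(k)}=\Big(\sum_{i\le k}\sigma_i(X)^2\Big)^{1/2},\qquad\Gamma'_k(X)=\inf_\omega\|X^\omega\|_{(k)} .$$
The *$\omega$-truncation* of $X$ at rank $k$ is obtained by truncating the SVD of $X^\omega$ and undoing the scaling. A *certificate* for $\Gamma'_k(X)\le\eta$ is a weighting with $\|X^\omega\|_{(k)}\le\eta$.

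> **Algorithm 2:** EXPAND$(A,p)$
>
> 1. For each $k\in[r-1]$:
>    - with $m=\min(2k,r)$, find a weighting $\omega$ that minimizes $f(\omega)=\sum_{i\le m}\log\sigma_i(A^\omega)$ up to an additive error of $1$;
>    - let $B_k$ be the $\omega$-truncation of $A$ at rank $k$, and let $\eta_k:=\|(A-B_k)^\omega\|_{(k)}$.
> 2. Return MERGE$(A,(B_k,\eta_k)_k)$, run with $\Gamma'$ and certificates as in Section B.4.

## Appendix B: Proof of our main theorems

### B.1 Proof of Theorem 5

In this section, hidden constants may depend on $\kappa$. For a placed rank $k\ge1$, put $e_k=\Gamma_k(A-A_k)$, and put $e_0=0$. Note that $e_r=0$.

**Lemma 9.** There is $K=K(\kappa)\ge1$ such that:

1. ANCHOR$(a,j,b)$ gives $e_{3j}\le K(\eta_j+e_b)$.
2. INSERT$(a,j,b)$ gives $e_j\le K(\eta_j+e_a+e_b)$.
3. FILL$(a,b)$ gives $e_c\le K(e_a+e_b)$ for $a<c<b$.

*Proof.* Suppose that $c$ is placed using $B$, and let $D=A-A_a-B$. Then $A-A_c=D-(M'-B)$ and $M-B=D-(A-A_b)$. By (G1), (G3) and $\Gamma_{c-a}\le\Gamma_c\le\Gamma_b$,
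$$e_c\lesssim\Gamma_c(D)+\Gamma_{c-a}(M-B)\lesssim\Gamma_c(D)+e_b.\tag{1}$$

For ANCHOR we have $D=A-B_j$, so $\Gamma_{3j}(D)\lesssim\eta_j$. This proves the first item.

For INSERT we have $D=A-B_j+X'$. If $X'\ne0$, then $1\le h\le2a$. Since $X=(A-A_a)-(A-B_j)$ and $a<j$,
$$\Gamma_\infty(X')\lesssim\Gamma_h(X)\lesssim\Gamma_a(X)\lesssim e_a+\eta_j .$$
Together with (1), this proves the second item.

For FILL, the condition $b\le3a$ gives $\Gamma_b(A-A_a)\lesssim e_a$, and hence $\Gamma_b(M)\lesssim e_a+e_b$. By (G2),
$$e_c\lesssim\Gamma_b(A-A_a)+\Gamma_\infty(M_{c-a})\lesssim e_a+e_b.\qquad\square$$

Let $R=7K^3$. We show by induction over the classes that every rank $k$ placed while class $t$ is processed has $e_k\le R^{t+1}$.

Call a rank *old* if it was placed before class $t$. By induction, old ranks have error at most $R^t$. Consider an index $j$ of class $t$ that is still unplaced when its turn comes. It satisfies $\eta_j\le R^t$.

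Every earlier iteration in this class, say for $j'<j$, placed ranks only in an interval $[j',b']$, and left that entire interval placed. Its endpoint $b'$ is either old or an anchor. Since $j$ is unplaced, $b'<j$. Therefore the right neighbor of $j$ is old, and its left neighbor is old or an anchor.

In particular, ANCHOR is always called with an old right neighbor. By Lemma 9, every anchor created in this class has error at most $2KR^t$. So both neighbors in the call to INSERT have error at most $2KR^t$, which gives $e_j\le5K^2R^t$. The ranks placed by FILL then have error at most $7K^3R^t=R^{t+1}$. This completes the induction.

Each $k$ is placed no later than during its own class, so $e_k\le R^2\eta_k$. At the end $S=\{0,\dots,r\}$, and the invariant says that every $A_k-A_{k-1}$ has rank one. $\square$

### B.2 Proof of Theorem 6

**The sliding norm.** For a matrix $V$ with $d$ columns and any number of rows, let
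$$\beta(V)=\inf\Big\{\sum_i\|S_i\|_{Y\to2}\,\alpha(E_i):\ V=\sum_iS_iE_i,\ E_i\in\mathbb R^{n\times d}\Big\}.$$
This is a seminorm. Its definition and the compatibility of $\alpha$ give
$$\beta(SE)\le\|S\|_{Y\to2}\,\alpha(E),\qquad\beta(TV)\le\|T\|_{2\to2}\,\beta(V),\qquad\alpha(UV)\le\|U\|_{2\to Y}\,\beta(V).\tag{2}$$
Define
$$\Gamma_k(X)=\inf\big\{k^\delta\alpha(E)+\beta(V):\ X=E+UV,\ \|U\|_{2\to Y}\le1\big\},$$
where the inner dimension of $UV$ is arbitrary. Then
$$\alpha\le\Gamma_k\le k^\delta\alpha,\qquad\Gamma_\infty(UV)\le\|U\|_{2\to Y}\,\beta(V).\tag{3}$$

It suffices to prove that $\Gamma$ is a sliding norm with an absolute constant. Theorem 6 then follows from (3) and Theorem 5, applied to optimal approximations $B_k$ with $\eta_k=k^\delta\mathrm{OPT}_k$.

**Proving (G1).** Clearly $\Gamma_{3k}\le\sqrt3\,\Gamma_k$. Two representations can be added by taking $U=[U_1,U_2]/\sqrt2$ and $V=\sqrt2\binom{V_1}{V_2}$. This gives the triangle inequality with constant $\sqrt2$ for every $\Gamma_k$, and hence also for $\Gamma_\infty$.

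For (G2) and (G3) we need an inner product adapted to $U$ and to three subspaces. One of these subspaces depends on the inner product itself.

**Lemma 10.** Let $\|U\|_{2\to Y}\le1$, and let $Z,F,F_0\subseteq\mathbb R^n$ be subspaces with $\dim F,\dim F_0\le k$. There is a positive definite matrix $H$ with the following properties. Write $|x|=(x^THx)^{1/2}$, and let $J$ be the $H$-orthogonal complement of $Z$ in $Z+F$. Then

- (a) $|Ug|\lesssim\|g\|_2$ for all $g$;
- (b) $\|x\|+k^{-\delta}\|Hx\|_*\lesssim|x|$ for all $x\in F\cup F_0\cup J$.

*Proof.* For a subspace $G$ with a fixed basis matrix $N$, put $\phi_G(H)=\log\det(N^THN)$, with $\phi_{\{0\}}=0$. The gradient of $\phi_G$ is $N(N^THN)^{-1}N^T$. This equals $\sum x_ix_i^T$ over any $H$-orthonormal basis of $G$. Let
$$\phi=\phi_F+\phi_{F_0}+\phi_{Z+F}-\phi_Z .$$
Its gradient $\Omega$ is the sum of $x_ix_i^T$ over $H$-orthonormal bases of $F$, $F_0$ and $J$. Hence $\phi$ is nondecreasing in the semidefinite order, and
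$$\operatorname{tr}(H\Omega)\le3k,\qquad xx^T\preceq\Omega\quad\text{for }x\in F\cup F_0\cup J\text{ with }|x|=1.\tag{4}$$
Below, $x$ denotes such a unit vector. If $Y=\ell_2^n$, take $H=I$. Two cases remain.

*Case 1: $Y=\ell_p^n$ with $1<p<2$.* Let $w^0$ be given by Theorem 3, and put $\underline w_i=w^0_i/4+1/(4n)$. Take $H=\operatorname{diag}(w)^{-2\delta}$, where $w$ minimizes $\phi(H)$ over the probability vectors $w\ge\underline w$. Since $w\ge w^0/4$, (a) holds. Since $p\delta=1-p/2$, Hölder's inequality gives $\|x\|_p\le|x|$.

Put $\tau_i=w_i^{-2\delta}\Omega_{ii}$. Then $\sum_i\tau_i\le3k$ and $\partial\phi/\partial w_i=-2\delta\tau_i/w_i$. By optimality, every index with $w_i>\underline w_i$ attains $\lambda=\max_i\tau_i/w_i$. These indices carry mass at least $1/2$, so $\lambda\le6k$.

Let $\xi_i=w_i^{-\delta}x_i$. Then $\sum_i\xi_i^2=1$, and $\xi_i^2\le\tau_i\le\lambda w_i$ by (4). Using $q\delta=q/2-1$,
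$$\|Hx\|_q^q=\sum_i\xi_i^2\,(\xi_i^2/w_i)^{q\delta}\le\lambda^{q\delta}.$$
This proves (b).

*Case 2: $Y=\ell_p^n$ with $2<p<\infty$, or $\delta=1/2$.* In the first situation, let $\mathcal Q$ consist of the nonnegative diagonal matrices with $\sum_iQ_{ii}^s\le1$, where $s=p/(p-2)$. In the second, let $\mathcal Q$ consist of all $Q\succeq0$ with $y^TQy\le\|y\|^2$ for every $y$. In both situations, $\mathcal Q$ is compact and convex, contains a positive definite matrix, and its members satisfy $y^TQy\le\|y\|^2$.

For positive definite $Q\in\mathcal Q$, let
$$H=\big(UU^T+k^{-2\delta}Q^{-1}\big)^{-1}.$$
Since $UU^T\preceq H^{-1}$, (a) holds. Since $H\preceq k^{2\delta}Q$, we have $|y|\le k^\delta\|y\|$ for every $y$, and so $\|Hx\|_*\le k^\delta$. It remains to choose $Q$ so that $\|x\|\lesssim1$.

Let $Q$ maximize $\phi(H)+\frac1n\log\det Q$. By monotonicity, the first term is bounded above, so the maximum is attained at a positive definite $Q$. The gradient with respect to $Q$ is
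$$\nabla=k^{-2\delta}Q^{-1}H\Omega HQ^{-1}+\tfrac1nQ^{-1}.$$
Put $\lambda=\operatorname{tr}(Q\nabla)$. From $k^{-2\delta}Q^{-1}\preceq H^{-1}$ and (4), we get $\lambda\le3k+1\le4k$. Optimality gives
$$\operatorname{tr}(Q'\nabla)\le\lambda\qquad\text{for all }Q'\in\mathcal Q.\tag{5}$$

Write $x=Ug+k^{-\delta}y$, where $g=U^THx$ and $y=k^{-\delta}Q^{-1}Hx$. Then $\|g\|_2^2+y^TQy=|x|^2=1$, and $yy^T\preceq\nabla$ by (4). We claim that $\|y\|\le\lambda^\delta$.

If $\delta=1/2$, apply (5) to $Q'=\psi\psi^T$ with $\|\psi\|_*\le1$. This gives $(\psi^Ty)^2\le\lambda$, as required. If $2<p<\infty$, then (5) and the equality case of Hölder's inequality give $\nabla_{ii}=\lambda Q_{ii}^{s-1}$. Since $p\delta=p/2-1$ and $(s-1)p\delta=1$,
$$\|y\|_p^p\le\sum_iy_i^2\,\nabla_{ii}^{\,p\delta}=\lambda^{p\delta}\,y^TQy\le\lambda^{p\delta}.$$
This proves the claim, and therefore $\|x\|\le1+(\lambda/k)^\delta\le3$. $\square$

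Given a matrix $X$, fix a representation $X=E+UV$ with $\|U\|_{2\to Y}\le1$ and $k^\delta\alpha(E)+\beta(V)\le2\Gamma_k(X)$. We will apply Lemma 10 to this $U$. From now on, orthogonality refers to $H$, and $P_G$ is the orthogonal projection onto $G$.

Call a subspace *good* if (b) holds on it with an absolute constant. Subspaces of a good subspace are good, and so is the orthogonal sum of two good subspaces.

**Claim 11.** Let $G$ and $G'$ be good, and let $\Lambda:G\to G'$ be linear with $|\Lambda x|\lesssim|x|$. Then $\Gamma_\infty(\Lambda P_GX)\lesssim\Gamma_k(X)$.

*Proof.* Let the columns of $N$ be an orthonormal basis of $G$. Then $P_G=NN^TH$, so
$$\Lambda P_GX=(\Lambda N)\,(N^THE+N^THUV).$$
Goodness of $G'$ gives $\|\Lambda N\|_{2\to Y}\lesssim1$. Goodness of $G$ gives $\|N^TH\|_{Y\to2}\lesssim k^\delta$, by duality. Property (a) gives $\|N^THU\|_{2\to2}\lesssim1$. The claim follows from (2) and (3). $\square$

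**Proving (G2).** Apply Lemma 10 with $F=\operatorname{col}X$ and $Z=F_0=\{0\}$. For an orthonormal basis $(x_i)$ of $F$, take the expansion $X=\sum_ix_i(x_i^THX)$. Its truncations have the form $P_GX$ with $G\subseteq F$, so Claim 11 applies.

**Proving (G3).** Let $X=M-B$. Apply Lemma 10 with $Z=\operatorname{col}M$, $F=\operatorname{col}B$, and any $k$-dimensional subspace $F_0\subseteq Z$. On $Z+F$ we have $P_Z+P_J=I$.

Split $F=F'\oplus F''$ using the right singular vectors of $P_J|_F$, where $F'$ corresponds to the singular values that are at most $1/\sqrt2$. The subspaces $J'=P_JF'$ and $J''=P_JF''$ are orthogonal. The map $P_J:F''\to J''$ has an inverse $\Lambda$ of norm at most $\sqrt2$.

For $x\in F'$, we have $P_Zx=x-P_Jx$ and $|x|\le\sqrt2\,|P_Zx|$. Since $F$ and $J$ are good, so is $Z'=P_ZF'$. The subspace $F_0\cap Z'^\perp$ is good and has dimension at least $k-\dim Z'$. Adding part of it to $Z'$ gives a good subspace $G$ with $Z'\subseteq G\subseteq Z$ and $\dim G=k$.

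Let $M'=P_GM$. Its column space is $G$, and that of $M-M'$ is $Z\cap G^\perp$. So $M'$ is a summand of $M$ of rank $k$.

To bound $M'-B$, put $D=B-P_ZP_{F'}B=P_JP_{F'}B+P_{F''}B$. Since $P_JM=0$,
$$-P_JX=P_JB=P_JP_{F'}B+P_JP_{F''}B .$$
The last two terms have their columns in $J'$ and $J''$, respectively. Hence
$$D=-P_{J'}X-\Lambda P_{J''}X .$$
The columns of $B-D$ lie in $G$, so
$$M'-B=P_GX+P_GD-D .$$
Substituting the formula for $D$ writes this as a sum of five terms, each covered by Claim 11. Thus $\Gamma_\infty(M'-B)\lesssim\Gamma_k(M-B)$. This proves (G3), and with it Theorem 6. $\square$

### B.3 Proof of Theorem 7

Let $h$ be the power of two with $h\le j<2h$, and let $d=j+h$. Let $T$ be the Sylvester–Hadamard matrix of order $2h$, divided by $\sqrt{2h}$. It is symmetric and orthogonal, and has trace zero. Pad $I_{2h}$ and $T$ with zeros to obtain $d\times d$ matrices $E_1$ and $E_2$. Then $P=(E_1+E_2)/2$ is an orthogonal projection of rank $h$, and $E_1P=E_2P=P$. Define
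$$A=\begin{pmatrix}P\\ d^3(I-P)\end{pmatrix},$$
which has rank $d>j$.

Let $(E,E')=(E_1,E_2)$ if $p\le2$, and $(E,E')=(E_2,E_1)$ otherwise. Since $\|E_1\|_{p,p}=(2h)^{1/p}$ and $\|E_2\|_{p,p}=(2h)^{2/p-1/2}$, in both cases
$$\|E\|_{p,p}\,\|E'\|_{q,q}=(2h)^{1-\delta}.$$
The matrix $A-\binom E0$ vanishes on the range of $P$, so its rank is at most $d-h=j$. Hence $\mathrm{OPT}_j\le\|E\|_{p,p}$.

Now let
$$N=\begin{pmatrix}E'\\ d^{-3}(I-P)\end{pmatrix}.$$
Then $N^TA=I_d$ and $\|N\|_{q,q}\le\|E'\|_{q,q}+1/d\le2\|E'\|_{q,q}$.

Write an arbitrary expansion as $A=UV^T$, where $U$ and $V$ have $d$ columns $u_i$ and $v_i$. The square matrices $N^TU$ and $V^T$ are inverse to each other. So $v_i^TN^Tu_i=1$ for every $i$, and
$$\operatorname{tr}\big(N^T(A-A_k)\big)=d-k\ge h-j/4\ge h/2 .$$
By Hölder's inequality,
$$\frac{\|A-A_k\|_{p,p}}{\mathrm{OPT}_j}\ge\frac{h/2}{2(2h)^{1-\delta}}=\frac{(2h)^\delta}8\ge\frac{j^\delta}8.\qquad\square$$

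### B.4 Proof of Theorem 8

The case $p=2$ is the SVD, so assume that $p<2$. Note that $1/2=\delta+1/q$. Multiplication by diagonal contractions does not increase singular values. Therefore
$$\omega'\ge t\omega\ \text{ coordinatewise}\quad\Longrightarrow\quad\sigma_i(X^{\omega'})\le t^{-2\delta}\sigma_i(X^\omega)\ \text{ for all }i.\tag{6}$$

For $X\ne0$, let $\omega_X$ be the pair of row and column marginals of the distribution $|X_{ij}|^p/\|X\|_{p,p}^p$. Its zero coordinates correspond to zero rows and columns of $X$, which we leave zero in $X^{\omega_X}$. With this convention, (6) also holds for $\omega=\omega_X$.

**Lemma 12.** Every weighting satisfies $\|X\|_{p,p}\le\|X^\omega\|_F$. Moreover, the singular values of $X^{\omega_X}$ have $\ell_q$ norm at most $\|X\|_{p,p}$.

*Proof.* For the first statement, apply Hölder's inequality to $\|X\|_{p,p}^p=\sum_{i,j}|X^\omega_{ij}|^p(w_iz_j)^{1-p/2}$.

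For the second, assume that $\|X\|_{p,p}=1$ and write $\omega_X=(w,z)$. On the support of $X$, define
$$X(\zeta)_{ij}=\operatorname{sgn}(X_{ij})\,|X_{ij}|^{p(1+\zeta)/2}(w_iz_j)^{-\zeta/2},\qquad0\le\operatorname{Re}\zeta\le1,$$
and set the other entries to zero. When $\operatorname{Re}\zeta=0$, the Frobenius norm is $1$. When $\operatorname{Re}\zeta=1$, the spectral norm is at most $1$, because Cauchy–Schwarz gives
$$\sum_{i,j}|X_{ij}|^p\frac{|a_i||b_j|}{\sqrt{w_iz_j}}\le\|a\|_2\|b\|_2 .$$
By complex interpolation between Schatten norms, $X(\theta)$ has Schatten $2/(1-\theta)$-norm at most $1$ for $\theta\in[0,1]$. At $\theta=2\delta$, the matrix is $X^{\omega_X}$ and the exponent is $q$. $\square$

Lemma 12 gives
$$\Gamma'_k(X)\le2k^\delta\|X\|_{p,p}\ \text{ for all }X,\qquad\|X\|_{p,p}\le\sqrt2\,\Gamma'_k(X)\ \text{ if }\operatorname{rank}X\le2k.\tag{7}$$
The average of $\omega_X$ and the uniform weighting is a certificate for the first inequality.

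**Running MERGE.** The family $\Gamma'$ satisfies (G1)–(G3) in a form that turns certificates into certificates.

For (G1), average the two certificates, which loses a factor of at most $2$ by (6). Also, $\|\cdot\|_{(3k)}\le\sqrt3\,\|\cdot\|_{(k)}$.

For (G2), use the $\omega$-truncations of $X$. They satisfy $\|X_i^\omega\|_F\le\|X^\omega\|_F=\|X^\omega\|_{(k)}$.

For (G3), let $\omega$ be the certificate for $M-B$, and let $M'$ be the $\omega$-truncation of $M$ at rank $k$. It is a summand of $M$. The truncated SVD is optimal in every unitarily invariant norm [14], so $\|(M-M')^\omega\|_{(k)}\le\|(M-B)^\omega\|_{(k)}$. Since $M'-B$ has rank at most $2k$,
$$\|(M'-B)^\omega\|_F\le\sqrt2\,\|(M'-B)^\omega\|_{(k)}\le2\sqrt2\,\|(M-B)^\omega\|_{(k)} .$$

Store a certificate for $A-A_k$ with each placed rank, and let $e_k$ denote its certified value. Section B.1 then applies without change. So MERGE uses $O(r)$ SVDs and gives $\Gamma'_k(A-A_k)\lesssim\eta_k$. If $B^*$ is optimal at rank $k$, then (7) and (G1) give
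$$\|A-A_k\|_{p,p}\le\mathrm{OPT}_k+\sqrt2\,\Gamma'_k(A_k-B^*)\lesssim\eta_k+k^\delta\mathrm{OPT}_k.\tag{8}$$

It remains to implement and analyze the first step of Algorithm 2.

**Lemma 13.** A weighting with $f(\omega)\le\inf f+1$ can be found with $O(m^2(n+d)\log^2(n+d))$ SVDs.

*Proof.* Write $w_i=e^{x_i}/\sum_le^{x_l}$ and $z_j=e^{y_j}/\sum_le^{y_l}$. Then
$$f=\log\big\|\wedge^m\big(e^{-\delta\operatorname{diag}x}Ae^{-\delta\operatorname{diag}y}\big)\big\|_{2\to2}+\delta m\Big(\log\sum_le^{x_l}+\log\sum_le^{y_l}\Big),$$
where $\wedge^m$ denotes the $m$-th compound matrix. Let $\rho$ denote the spectral radius. For positive diagonal matrices $D_0,D_1,D_0',D_1'$ and any $M$,
$$\big\|(D_0D_1)^{1/2}M(D'_0D'_1)^{1/2}\big\|_{2\to2}^2=\rho\big((D_1MD'_1)(D_0MD'_0)^T\big)\le\|D_1MD'_1\|_{2\to2}\,\|D_0MD'_0\|_{2\to2}.$$
Taking $M=\wedge^mA$ shows that the first term of $f$ is convex in $(x,y)$. The second term is convex as well.

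Let $U_m$ and $V_m$ hold the top $m$ left and right singular vectors at the current point. The function $\log|\det(U_m^TA^\omega V_m)|$ is at most $f$, equals $f$ at this point, and is smooth near it. Its gradient is therefore a subgradient of $f$. The $x_i$-coordinate of this gradient is $\delta(mw_i-\|e_i^TU_m\|_2^2)$, and the $y_j$-coordinates are analogous. So its Euclidean norm is at most $2m$.

By (6), mixing any weighting with a $1/(4m)$ fraction of the uniform one increases $f$ by at most $1/3$. We may therefore restrict $(x,y)$ to the box $[-\log(4m(n+d)),0]^{n+d}$. On this box, the projected subgradient method reaches accuracy $2/3$ in the stated number of steps. $\square$

**Lemma 14.** In Algorithm 2, $\eta_k\lesssim k^{2\delta}(k-j+1)^{-\delta}\,\mathrm{OPT}_j$ for all $1\le j\le k<r$.

*Proof.* Let $\omega$ be the weighting chosen for $k$, and write $\sigma_i=\sigma_i(A^\omega)$. Let $E$ be the error matrix of an optimal rank-$j$ approximation, and write $s_i=\sigma_i(E^{\omega_E})$. By Lemma 12, $\|s\|_q\le\mathrm{OPT}_j$.

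Fix $h\in[m-j]$, and put $t=h/(m+h)$ and $\omega'=(1-t)\omega+t\omega_E$. By (6) and $\operatorname{rank}(A-E)\le j$,
$$\sigma_i(A^{\omega'})\le(1-t)^{-2\delta}\sigma_i,\qquad\sigma_{j+i}(A^{\omega'})\le\sigma_i(E^{\omega'})\le t^{-2\delta}s_i .$$
In the inequality $f(\omega)\le f(\omega')+1$, use the second bound for the indices $j+1,\dots,j+h$ and the first bound for the others. Since $(1-t)^{-m}\le e^h$ and $1/t\le2m/h$,
$$\prod_{i=1}^h\sigma_{j+i}\le e^{1+h}\,(2m/h)^{2\delta h}\prod_{i=1}^hs_i .$$
Hence $\sigma_{j+h}\le e^2(4k/h)^{2\delta}g_h$, where $g_h=(s_1\cdots s_h)^{1/h}$.

Carleman's inequality gives $\|g\|_q\le e^{1/q}\|s\|_q$. By Hölder's inequality with $1/2=\delta+1/q$,
$$\eta_k=\Big(\sum_{i=k+1}^m\sigma_i^2\Big)^{1/2}\lesssim k^{2\delta}\Big(\sum_{h>k-j}h^{-2}\Big)^{\delta}\|g\|_q\lesssim\frac{k^{2\delta}}{(k-j+1)^\delta}\,\mathrm{OPT}_j.\qquad\square$$

The first guarantee of Theorem 8 follows from (8), Lemma 14 and $\mathrm{OPT}_k\le\mathrm{OPT}_j$. The case $k=r$ is trivial. The running time follows from Lemma 13.

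Finally, suppose that $\tilde B_k$ is supplied. By (7), we can certify that $\Gamma'_k(A-\tilde B_k)\le2k^\delta\|A-\tilde B_k\|_{p,p}$. Pass to MERGE whichever of $B_k$ and $\tilde B_k$ has the smaller certified bound. Then (8) gives both guarantees. $\square$
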